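# Boosted *p*-Values after Selection and Stopping in High-Dimensional Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares boosting fits a vector autoregression (VAR) by selecting one variable at a time for all $d$ equations. The existing normal approximation for its coefficients fixes the dimension, fixes the number of steps, and ignores selection. We remove these three restrictions. Suppose at most $s$ distinct variables enter and $s\log(ed/s)$ is small relative to the sample size. Then the standardized coefficient of a selected regressor is approximately normal in all but $O(\Lambda s\log(ed/s))$ equations, where $\Lambda$ is the largest eigenvalue of the error correlation matrix. The number of steps and the stopping rule are arbitrary, and the VAR need not be sparse. Boosting itself attains this number of exceptions, so its order is sharp. We also correct the standard error for the population boosting coefficient, and we control the false discovery proportion along the whole path.

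## 1 Introduction

Least-squares boosting (LS-Boost) is a convenient way to fit a VAR with more coefficients than observations (Friedman, 2001; Lutz and Bühlmann, 2006). Huang (2022) attaches a *p*-value to each coefficient at each boosting step. The main theorem of that paper states that, at a given step, the estimator is asymptotically normal around a constant, with a Kronecker covariance matrix.

It has remained open whether these *p*-values are valid in the setting for which they were designed. The proof keeps the dimension $d$ and the step $k$ fixed and treats the selected variables as given. In applications $d$ may exceed the sample size $T$, the algorithm runs for hundreds of steps, and the data determine when it stops. Huang (2022) warns against using the *p*-values after cross-validation and leaves control of the false discovery rate to future work.

Our starting point is that all $d$ equations share one selection. A set of $s$ variables and a direction in their span can be described with about

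$$H=s\log(ed/s)$$

bits, however many steps were used to find them. We show that a choice of this size can distort only about $H$ weakly correlated equations.

Earlier work handles selection in three ways.

(i) Rügamer and Greven (2020) condition on the variables selected by boosting, assuming Gaussian errors and fixed regressors. Berk et al. (2013) and Kuchibhotla et al. (2018) widen least-squares confidence regions to cover all submodels. These methods protect every coefficient, at the cost of changing the inference.

(ii) No adjustment is needed when selection is asymptotically nonrandom; see Zhao et al. (2021) for the lasso and Kapetanios et al. (2026) for a variant of boosting. The limit theory of Gregory and Nordman (2026) for least angle regression likewise excludes ties in the population path.

(iii) Under sparsity, one can make inference on the structural coefficients (Krampe et al., 2021; Kueck et al., 2023; Uematsu and Yamagata, 2023).

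We leave the statistics unadjusted, allow selection to remain random, assume no sparsity, and determine how many equations can be affected.

We make three contributions. First, we prove a normal approximation that holds over an unlimited number of steps, under any stopping rule, when $H=o(T)$. It fails in at most $O(\Lambda H)$ equations, and we give a matching lower bound for the actual greedy algorithm. Second, we show that the Kronecker formula requires a centering that depends on the sample design. For the population centering we give a different standard error and prove its validity in high dimensions. Third, we show that a Benjamini–Hochberg procedure with a minimum number of discoveries controls the false discovery proportion at all steps simultaneously.

Several ideas come from elsewhere. Russo and Zou (2016) bound selection bias by the information used in selection. With independent Gaussian errors and nonrandom regressors, our Theorem 1(b) would be a statement about projections of a Gaussian point cloud, of the kind proved by Bickel et al. (2018) and Bartl and Mendelson (2023). In a VAR the regressors are built from the errors being projected, and our errors may be non-Gaussian and dependent across equations. We handle this with a multiplicative version of Lindeberg's method for martingales (compare Bolthausen, 1982). Our lower bound adapts the device of Berk et al. (2013) in which one regressor is correlated with many others.

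Section 2 describes the algorithms. Section 3 states the normal approximations and the lower bound. Section 4 gives the underlying finite-sample inequality. Section 5 discusses the use of the *p*-values, and Section 6 concludes. Proofs are in the supplement.

## 2 LS-Boost in a VAR

Let $y_t\in\mathbb R^d$ follow

$$y_t=\phi_1y_{t-1}+\cdots+\phi_py_{t-p}+u_t ,$$

with $p$ fixed. Collect the lags in $x_t\in\mathbb R^{pd}$ and stack $t=1,\dots,T$ to obtain $\mathbf Y=\mathbf X\phi+\mathbf u$. A row $r$ of $\phi$ corresponds to a regressor and a column $i$ to an equation. Put $\hat\Sigma=\mathbf X'\mathbf X/T$ and $\hat\Gamma=\mathbf X'\mathbf Y/T$. We write $\|\cdot\|$ for the Euclidean and operator norms. A vector in $\mathbb R^{pd}$ is *$s$-sparse* if it is supported on the lags of at most $s$ variables.

### 2.1 The two algorithms

A *block* consists of all lags of one variable (LS-Boost1) or of a single lag (LS-Boost2). For a block $J$, let $D_J(\Sigma)$ equal $(\Sigma_{JJ})^{-1}$ on $J\times J$ and zero elsewhere. Fix a learning rate $\nu\in(0,1]$, set $\hat\phi^{(0)}=0$, and repeat the following for $k\ge1$.

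*Step 1.* Put $g=\hat\Gamma-\hat\Sigma\hat\phi^{(k-1)}$ and choose a block $J_k$ maximizing $\operatorname{tr}(g'D_J(\hat\Sigma)g)$.

*Step 2.* Set $\hat\phi^{(k)}=\hat\phi^{(k-1)}+\nu D_{J_k}(\hat\Sigma)g$.

These are the algorithms of Huang (2022), and all our results cover both. We have $\hat\phi^{(k)}=G_k(\hat\Sigma)\hat\Gamma$, where

$$G_0=0,\qquad G_k(\Sigma)=G_{k-1}(\Sigma)+\nu D_{J_k}(\Sigma)\{I-\Sigma G_{k-1}(\Sigma)\}. \tag{1}$$

Let $\mathcal R_k=J_1\cup\dots\cup J_k$ be the set of selected rows. The matrix $G_k(\Sigma)$ is supported on $\mathcal R_k\times\mathcal R_k$ and depends only on that part of $\Sigma$.

### 2.2 Targets and statistics

Let $\Sigma=Ex_tx_t'$ and $\Gamma=\Sigma\phi$. Boosting shrinks its estimates, so there are two natural targets at step $k$:

$$\bar\phi^{(k)}=G_k(\hat\Sigma)\hat\Sigma\phi,\qquad \phi^{*(k)}=G_k(\Sigma)\Gamma .$$

The *design target* $\bar\phi^{(k)}$ applies the selected updates to the noiseless response $\mathbf X\phi$. The *population target* $\phi^{*(k)}$ applies them to the population moments.

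For $r\in\mathcal R_k$, let $\hat v_r^{(k)}$ be row $r$ of $G_k(\hat\Sigma)$, written as a column, and put $a_r^{(k)}=\mathbf X\hat v_r^{(k)}/T$. With $\sigma_i^2=Eu_{ti}^2$, define

$$Z_{ri}^{(k)}=\frac{\hat\phi_{ri}^{(k)}-\bar\phi_{ri}^{(k)}}{\sigma_i\|a_r^{(k)}\|}=\frac{a_r^{(k)\prime}\mathbf u_{\cdot i}}{\sigma_i\|a_r^{(k)}\|}. \tag{2}$$

The standard error of Huang (2022) is $\hat\sigma_i^{(k)}\|a_r^{(k)}\|$, where $(\hat\sigma_i^{(k)})^2$ is the mean squared residual of equation $i$. Undefined statistics are set to zero.

Fix $1\le s\le d$. A step is *admissible* if at most $s$ distinct variables have been selected by then. A *reporting rule* is any measurable choice of an admissible step $\hat k$ and a row $\hat r\in\mathcal R_{\hat k}$. For such a rule we write $Z_i=Z_{\hat ri}^{(\hat k)}$.

## 3 The normal approximation and the *p*-value

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Put $\Delta(Z)=\sup_z|P(Z\le z)-\Phi(z)|$.

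### 3.1 Two obstacles when $k$ is fixed

Theorem 1 of Huang (2022) assumes a stationary VAR with i.i.d. errors having four moments. For a selected variable $j$, it asserts that $\sqrt T$ times the deviation of its coefficients from a constant tends to $N(0,\Omega^{(k)}\otimes Q_{(j)}^{(k)})$. Two qualifications are needed before this can be extended.

*The centering matters.* Take two independent Gaussian AR(1) series with unit variances and coefficients $0.9$ and $0.8$. The first step selects series 1 with probability tending to one. Its coefficient in equation 2 is $\nu\sum y_{t-1,1}y_{t2}/\sum y_{t-1,1}^2$. This has limit zero and asymptotic variance $\nu^2\sum_l0.72^{|l|}\approx6.14\nu^2$, whereas the Kronecker formula gives $\nu^2$. The difference $\bar\phi^{(k)}-\phi^{*(k)}$, dropped in that proof, has order $T^{-1/2}$. The Kronecker formula belongs to the design target.

*Selection matters.* If the $y_t$ are i.i.d. $N(0,I_2)$ and $p=1$, the selected row of $\sqrt T\hat\phi^{(1)}/\nu$ converges to the longer of two independent $N(0,I_2)$ vectors. This limit is not normal.

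### 3.2 Results when $k$ is unrestricted

**Assumption 1.** The process is adapted to a filtration $(\mathcal F_t)$. We have $E(u_t\mid\mathcal F_{t-1})=0$, $\operatorname{Var}(u_t\mid\mathcal F_{t-1})=\Omega\succ0$, and

$$E(e^{b'u_t}\mid\mathcal F_{t-1})\le e^{K^2b'\Omega b/2}\qquad\text{for all }b\in\mathbb R^d.$$

**Assumption 2.** The VAR is stable and $y_t$ is its stationary solution. For some $\rho\in(0,1)$,

$$\operatorname{Var}\{E(v'x_t\mid\mathcal F_{t-l})\}\le K^2\rho^{2l}\,v'\Sigma v\qquad\text{for all }v\text{ and }l\ge1.$$

Every fixed stable VAR satisfies Assumption 2 for some $K$ and $\rho$. The assumption makes stability uniform in $d$. It requires neither sparsity of $\phi$ nor bounds on the eigenvalues of $\Sigma$. Let $R$ be the correlation matrix of $u_t$ and let $\Lambda=\lambda_{\max}(R)$, which may grow with $d$.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. There are $c_\delta,C_\delta>0$, depending only on $(\delta,p,K,\rho)$, such that the following hold whenever $H\le c_\delta T$.

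(a) For every reporting rule,

$$\#\{i\le d:\ \Delta(Z_i)>\delta\}\le C_\delta\,\Lambda\,s\log(ed/s). \tag{3}$$

(b) If also $\Lambda H\le c_\delta d$, then with probability at least $1-\delta$,

$$\sup_{k\text{ admissible}}\ \max_{r\in\mathcal R_k}\ \sup_z\Big|\frac1d\sum_{i=1}^d1\{Z_{ri}^{(k)}\le z\}-\Phi(z)\Big|\le\delta. \tag{4}$$

(c) With probability at least $1-\delta$, $\hat\sigma_i^{(k)}\ge(1-\delta)\sigma_i$ for all $i$ and all admissible $k$.

**Remark 1.** If $\Lambda$ is bounded, $s=o(d)$ and $H=o(T)$, the left side of (4) tends to zero in probability. If $s$ is also bounded, we may take $d=e^{o(T)}$, and only $O(\log d)$ equations are exceptional. By (c), estimating $\sigma_i$ from the residuals can asymptotically only make the intervals conservative.

For a fixed VAR, two moments suffice.

**Corollary 1.** Fix a stable, stationary VAR with i.i.d. errors of mean zero and covariance $\Omega\succ0$. For all large $T$, (3) holds with $C_\delta$ depending only on $(\delta,p)$.

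Suppose further that $\hat k=k$ is fixed and $\hat r$ is a function of $(J_1,\dots,J_k)$. Let $N$ be the number of such sequences that the algorithm can generate from $(\Sigma,\Gamma)$, over all ways of breaking ties. Then for all large $T$ the left side of (3) is at most $32\delta^{-4}\Lambda\log N$.

When $N=1$ there are no exceptional equations. This special case is the normal approximation behind the *p*-values of Huang (2022), with the centering corrected.

### 3.3 The bounds are sharp

**Theorem 2.** (a) For each $\nu\in(0,1]$ there are $c,d_0>0$ with the following property. Let $d\ge d_0$, $1\le s\le d$ and $1\le\Lambda\le d/4$. There are $d$-dimensional Gaussian VAR(1) models, indexed by $T$, that have this value of $\Lambda$ and satisfy Assumptions 1 and 2 with $K=8$ and $\rho=1/2$. For these models and a suitable reporting rule,

$$\#\Big\{i:\ \liminf_{T\to\infty}\Delta(Z_i)\ge\tfrac13\Big\}\ge c\min\{d,\ \Lambda s\log(ed/s)\}.$$

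(b) For every $a>0$ there are models satisfying Assumptions 1 and 2 with fixed constants, $p=s=\Lambda=1$ and $d=\lceil e^{aT}\rceil$, in which the left side of (4) exceeds a positive constant with probability tending to one.

Thus, for $\delta<1/3$, the worst-case number of exceptional equations has exact order $\min(d,\Lambda H)$. Part (b) shows that $H=o(T)$ in Remark 1 cannot be weakened to $H=O(T)$.

### 3.4 Results for the population target

The population target needs a different standard error, which we base on Bartlett's formula. For $a\in\mathbb R^T$ let $\hat\gamma_l(a)=T^{-1}\sum_ta_ta_{t+|l|}$. Given a reporting rule, put $\hat v=\hat v_{\hat r}^{(\hat k)}$ and

$$\hat\omega_i^2=\sum_{|l|\le n_T}\hat\gamma_l(\mathbf X\hat v)\,\hat\gamma_l(\mathbf Y_{\cdot i}),\qquad W_i=\frac{\sqrt T\big(\hat\phi_{\hat ri}^{(\hat k)}-\phi_{\hat ri}^{*(\hat k)}\big)}{\hat\omega_i}.$$

**Theorem 3.** Consider a sequence of VARs with i.i.d. Gaussian errors that satisfy Assumption 2 with fixed constants, and let the eigenvalues of $\Sigma$ lie in $[1/K,K]$. Suppose $n_T\to\infty$, $n_T^2H=o(T)$ and $\hat k\le k_T$, where $1\le k_T\le\infty$. For every $\delta\in(0,1)$ there is $C_\delta$ such that, for all large $T$,

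$$\#\{i:\ \Delta(W_i)>\delta\}\le C_\delta\min(k_TH,\,T).$$

A suitable $n_T$ exists whenever $H=o(T)$. For a bounded number of steps there are $O(\log d)$ exceptions. If $T=o(d)$, the exceptional fraction vanishes with no bound on the number of steps.

## 4 An exceedance bound for fixed $T$

Theorem 1 rests on an inequality that does not use stationarity and that also covers small tail probabilities. Let $\boldsymbol\varepsilon$ be the matrix with entries $\varepsilon_{ti}=u_{ti}/\sigma_i$, and let

$$\mathcal W=\{\mathbf Xv:\ v\text{ is }s\text{-sparse},\ \|\mathbf Xv\|=1\}.$$

Write $\|w\|_{(h)}$ for the Euclidean norm of the $\lceil h\rceil$ entries of $w$ that are largest in absolute value. Let $\mathcal E(\kappa,h,\eta)$ be the event that, for all $s$-sparse $v$,

$$\kappa^{-1}v'\Sigma v\le v'\hat\Sigma v\le\kappa\,v'\Sigma v,\qquad \|\mathbf Xv\|_{(h)}\le\eta\|\mathbf Xv\|.$$

In this section $\Sigma$ may be any nonrandom positive definite matrix.

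**Theorem 4.** Under Assumption 1 there are $c,C>0$, depending only on $K$, with the following property. Let $\kappa,L\ge1$, $\delta\in(0,1)$, $h\ge ps\log(e\kappa d/s)$ and $\eta=c\delta^7/L^3$. Fix a set $I$ of equations, signs $\varsigma_i\in\{-1,1\}$ and thresholds $z_i\le L$. On $\mathcal E(\kappa,h,\eta)$, outside an event of probability at most $e^{-h}$,

$$\sup_{w\in\mathcal W}\#\{i\in I:\ \varsigma_iw'\boldsymbol\varepsilon_{\cdot i}\ge z_i\}\le(1+\delta)\sum_{i\in I}\bar\Phi(z_i)+\frac{C\Lambda hL^2}{\delta^6}. \tag{5}$$

The first term is essentially the number of exceedances expected without selection. The cost of searching over all sparse directions is additive.

## 5 Using the *p*-values

*Stopping by validation.* Theorem 1 permits any data-dependent admissible step. One may therefore choose the step by cross-validation or an information criterion and inspect the *p*-values afterwards. The bound on the number of exceptional equations is unchanged.

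*False discovery rate.* At step $k$, apply the procedure of Benjamini and Hochberg (1995) at level $q\in(0,1)$ to the $d|\mathcal R_k|$ *p*-values

$$2\bar\Phi\big(|\hat\phi_{ri}^{(k)}|/(\hat\sigma_i^{(k)}\|a_r^{(k)}\|)\big).$$

Keep the rejections if there are at least $m_T|\mathcal R_k|$ of them, and otherwise reject nothing. Call a rejection false if its design target is zero or has the opposite sign to the estimate. Let $\mathrm{FDP}_k$ be the proportion of rejections that are false, with $0/0=0$.

**Corollary 2.** Let Assumptions 1 and 2 hold with fixed constants. Suppose $d\to\infty$, $H\log^4d=o(T)$ and $m_T/(\Lambda H\log d)\to\infty$. Then

$$\sup_{k\text{ admissible}}\mathrm{FDP}_k\le q+o_p(1).$$

In particular, $\limsup E(\mathrm{FDP}_{\hat k})\le q$ for every data-dependent admissible step $\hat k$.

The minimum $m_T$ suits models in which a selected variable affects many equations.

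*Limits of the guarantee.* The theorems count the exceptional equations but do not identify them. If one particular coefficient must be protected, conditional or simultaneous inference is still needed. A strong common factor in the errors gives $\Lambda\asymp d$ and makes (3) uninformative; Theorem 2 shows that this is unavoidable. Finally, as in Huang (2022), the targets are boosting coefficients, which in general differ from the entries of $\phi$.

## 6 Conclusions

Selection and stopping in LS-Boost can distort the normal approximation in a number of equations of order $\min\{d,\Lambda s\log(ed/s)\}$, and in no more. This holds for any number of steps and allows the dimension to be nearly exponential in the sample size. For the population target our result assumes Gaussian errors, and we do not know whether the factor $k_T$ in Theorem 3 is needed.

---

# Supplementary Material: Proofs

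## S.1 Notation and standard facts

Constants $c,C$ may change from line to line, and $\zeta$ denotes a standard normal variable. For $\epsilon\le1$, an $n$-dimensional unit ball or sphere has an $\epsilon$-net of at most $(3/\epsilon)^n$ points. Also $\binom ds\le e^H$ and $\max(s,\log d)\le H\le d$.

We use three results from Vershynin (2018, Sections 5.2, 6.2 and 8.5–8.6).

- *Gaussian concentration.* A 1-Lipschitz function of a standard Gaussian vector, minus its mean, is sub-Gaussian with variance proxy 1. The expected maximum of $N$ such variables is at most $\sqrt{2\log N}$.
- *Hanson–Wright inequality.* If $\xi\sim N(0,I)$, then $|\xi'A\xi-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$.
- *Talagrand's comparison inequality.* Suppose $Ee^{\theta'\xi}\le e^{\theta'R\theta/2}$ for all $\theta$. Let $\Theta$ be bounded and symmetric, and let $g\sim N(0,R)$. With probability at least $1-2e^{-x}$,
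$$\sup_\Theta\theta'\xi\le C\Big\{E\sup_\Theta\theta'g+\big(x\sup_\Theta\theta'R\theta\big)^{1/2}\Big\}.$$

For a predictable sequence $b$, put $b_t^{[x]}=b_t1\{\sum_{j\le t}b_j^2\le x^2\}$. This sequence is predictable, has norm at most $x$, and equals $b$ when $\|b\|\le x$. Iterating Assumption 1 gives

$$E\exp(\theta'\boldsymbol\varepsilon'b^{[x]})\le\exp(K^2x^2\theta'R\theta/2). \tag{S.1}$$

For $L\ge1$, the normal hazard rate is at most $2L$ on $(-\infty,L]$. Hence

$$\bar\Phi(z-x)\le e^{2Lx}\bar\Phi(z)\qquad(z\le L,\ x\ge0). \tag{S.2}$$

Finally, if $\Delta(Z)>\delta$, there is a 1-Lipschitz function $g$ with

$$|g|\le1,\qquad Eg(\zeta)=0,\qquad Eg(Z)\ge\delta^2/2. \tag{S.3}$$

Indeed, if $P(Z\le z)>\Phi(z)+\delta$, center the function $x\mapsto\min\{\delta,(z+\delta-x)_+\}$. The other case is symmetric.

## S.2 The boosting matrix

**Lemma 1.** Fix $J_1,\dots,J_k$ and restrict all matrices to $\mathcal R_k$. Let $\Sigma$ and $\tilde\Sigma$ be symmetric with eigenvalues in $[1/\kappa,\kappa]$. With constants depending only on $(\kappa,\nu)$:

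(i) $G_k(\Sigma)'$ is the matrix (1) for the reversed sequence of blocks;

(ii) $\|G_k(\Sigma)\|\le C$, and each diagonal entry of $G_k(\Sigma)$ is at least $c$;

(iii) $\|G_k(\tilde\Sigma)-G_k(\Sigma)\|\le C\sqrt k\,\|\tilde\Sigma-\Sigma\|$.

*Proof.* Write $D_l=D_{J_l}(\Sigma)$ and $P_l=I-\nu\Sigma D_l$. By (1), $G_k=\Sigma^{-1}(I-P_k\cdots P_1)$. Since $P_l'\Sigma^{-1}=\Sigma^{-1}P_l$, part (i) follows.

For a unit vector $g_0$, put $g_l=P_lg_{l-1}$. Since $D_l\Sigma D_l=D_l$,

$$g_{l-1}'\Sigma^{-1}g_{l-1}-g_l'\Sigma^{-1}g_l=\nu(2-\nu)\,g_{l-1}'D_lg_{l-1}. \tag{S.4}$$

Thus $P_l$ is a contraction in the $\Sigma^{-1}$ norm. It follows that $\|G_k\|\le C$ and $\sum_lg_{l-1}'D_lg_{l-1}\le C$.

The sum of (S.4) over $l$ equals $2g_0'G_kg_0-g_0'G_k'\Sigma G_kg_0$, which is at most $2g_0'G_kg_0$. If $g_0$ is the $r$th coordinate vector, then $g_l=g_0$ until the block containing $r$ is first selected. At that step (S.4) is at least $c$. This proves (ii).

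Use tildes for quantities built from $\tilde\Sigma$, with the same $g_0$. Then

$$\tilde g_l-g_l=\tilde P_l(\tilde g_{l-1}-g_{l-1})-\nu(\tilde\Sigma\tilde D_l-\Sigma D_l)g_{l-1}.$$

The last term has norm at most $C\|\tilde\Sigma-\Sigma\|(g_{l-1}'D_lg_{l-1})^{1/2}$. Contraction and Cauchy–Schwarz give $\|\tilde g_k-g_k\|\le C\sqrt k\|\tilde\Sigma-\Sigma\|$. Part (iii) follows from $G_kg_0=\Sigma^{-1}(g_0-g_k)$. ∎

## S.3 The sample design

**Lemma 2.** Under Assumptions 1 and 2 there are $\kappa,c,C$, depending only on $(p,K,\rho)$, with the following property. If $H\le h\le cT$, then with probability at least $1-Ce^{-h}$:

(i) $\mathcal E(\kappa,h,\eta)$ holds with $\eta^2=C(h/T)\log(eT/h)$;

(ii) $(\hat\sigma_i^{(k)})^2\ge(1-C\sqrt{h/T})\sigma_i^2$ for all $i$ and all admissible $k$.

*Proof.* Consider the subspaces spanned by the lag coordinates of $s$ variables together with one column of $\phi$. There are at most $e^{2H}$ of them, each of dimension at most $ps+1$. Let $\mathcal S$ be the set of vectors in these subspaces with $v'\Sigma v=1$. Nets are taken within each subspace, in the $\Sigma$ norm.

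For $v\in\mathcal S$, Assumption 2 gives $v'x_t=\sum_{l\ge1}\alpha_l'u_{t-l}$ with $(\alpha_l'\Omega\alpha_l)^{1/2}\le K\rho^l$. For a fixed unit vector $b\in\mathbb R^T$, the variable $b'\mathbf Xv$ is therefore a linear combination of errors with variance at most $(\sum_lK\rho^l)^2$. By Assumption 1 it is sub-Gaussian with bounded variance proxy. Take $1/4$-nets over $v$ and over unit vectors $b$ with at most $n$ nonzero entries. With probability at least $1-e^{-h}$,

$$\sup_{v\in\mathcal S}\|\mathbf Xv\|_{(n)}^2\le C\{h+n\log(eT/n)\}. \tag{S.5}$$

We use this with $n=\lceil h\rceil$ and with $n=T$.

For the lower bound we use the small-ball method. Choose $l_0$ with $K^2\rho^{2l_0}\le1/2$. Given $\mathcal F_{t-l_0}$, the variable $v'x_t$ has variance in $[1/2,1]$ and a bounded fourth central moment. The Paley–Zygmund inequality gives

$$P\{(v'x_t)^2\ge1/4\mid\mathcal F_{t-l_0}\}\ge c.$$

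Azuma's inequality along $t=l_0,2l_0,\dots$ now gives $\|\mathbf Xv\|^2\ge c'T$, except with probability $e^{-c'T}$. Take a net of sufficiently small fixed mesh, and control the approximation error by (S.5) with $n=T$. Since $h\le cT$, we obtain $\inf_{\mathcal S}\|\mathbf Xv\|^2\ge c'T/4$ with probability at least $1-Ce^{-h}$. This proves (i).

Next apply (S.1) to $(\mathbf Xv)^{[\sqrt{\kappa T}]}$, for all $i$ and all $v$ in a $1/2$-net. By linearity and the bounds just proved,

$$(\boldsymbol\varepsilon_{\cdot i}'\mathbf Xv)^2\le Ch\|\mathbf Xv\|^2\qquad\text{for all }i\text{ and }v\in\mathcal S.$$

Also $E(e^{\lambda(1-\varepsilon_{ti}^2)}\mid\mathcal F_{t-1})\le e^{C\lambda^2}$ for $\lambda\ge0$, so $\min_i\|\boldsymbol\varepsilon_{\cdot i}\|^2\ge T-C\sqrt{Th}$. Both statements hold with probability at least $1-Ce^{-h}$.

At an admissible step, the residual of equation $i$ is $\sigma_i\boldsymbol\varepsilon_{\cdot i}$ plus a multiple of some $\mathbf Xv$ with $v\in\mathcal S$. Its squared norm is thus at least $\sigma_i^2(\|\boldsymbol\varepsilon_{\cdot i}\|^2-Ch)$. This proves (ii). ∎

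## S.4 Proof of Theorem 1

We use Theorem 4, which is proved independently in S.9. Take $h=AH$ with $A$ large depending on $(\delta,p,K,\rho)$, and then take $c_\delta$ small. Lemma 2 supplies the event $\mathcal E$ required by Theorem 4, and it proves (c). On this event $a_r^{(k)}\ne0$ by Lemma 1(ii). Hence each row of statistics (2) at an admissible step equals $w'\boldsymbol\varepsilon$ for some $w\in\mathcal W$.

(a) The set $I=\{i:\Delta(Z_i)>\delta\}$ is nonrandom; let $m=|I|$. For each $i\in I$ there are a sign $\varsigma_i$ and a threshold $z_i$ with

$$P(\varsigma_iZ_i\ge z_i)>\bar\Phi(z_i)+\delta.$$

Choose $L\ge1$ with $\bar\Phi(L)\le\delta/2$ and replace $z_i$ by $\min(z_i,L)$. The gap remains at least $\delta/2$. Put $\mu=\sum_{i\in I}\bar\Phi(z_i)\le m$.

Apply (5) with $\delta/8$ in place of $\delta$. For large $A$ the total failure probability is at most $\delta/8$. Taking expectations,

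$$\mu+m\delta/2\le(1+\delta/8)\mu+C_\delta\Lambda H+m\delta/8.$$

Thus $m\delta/4\le C_\delta\Lambda H$.

(b) Let $n=\lceil4/\delta\rceil$. Apply (5) to all $d$ equations, with $\delta/4$ in place of $\delta$, for both signs and each threshold $\Phi^{-1}(j/n)$, $0<j<n$. For large $A$ the total failure probability is at most $\delta$. At these thresholds the empirical distribution function differs from $\Phi$ by at most $\delta/4+C_\delta\Lambda H/d\le\delta/2$. Monotonicity gives (4). ∎

## S.5 Proof of Corollary 1

By the ergodic theorem and the central limit theorem for stationary ergodic martingale differences,

$$\big(\hat\Sigma,\ T^{-1/2}\operatorname{vec}(\mathbf X'\boldsymbol\varepsilon)\big)\Rightarrow\big(\Sigma,\ N(0,R\otimes\Sigma)\big).$$

The Gaussian VAR with the same $(\phi,\Omega)$ has the same limit. By Skorokhod's representation, the two models can be coupled so that their statistics $v'\mathbf X'\boldsymbol\varepsilon_{\cdot i}/\|\mathbf Xv\|$ differ by $o_p(1)$, uniformly in $v\ne0$ and $i$.

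The Gaussian model satisfies Assumption 1 with $K=1$. In that model $P\{\mathcal E(2,h,\eta)\}\to1$ for fixed $h$ and $\eta$, because $\hat\Sigma\to\Sigma$ and $\max_t\|x_t\|=o_p(\sqrt T)$. Repeat the proof of Theorem 1(a), applying (5) in the Gaussian model with the thresholds lowered by $\delta/10$. This proves the first claim.

For the second claim, continuity implies that the selected sequence is one of the $N$ population sequences with probability tending to one. Along each of them, the vector of statistics converges to $N(0,R)$, and the convergence is joint.

Suppose there are $m\ge1$ exceptional equations. Take $g_i$ from (S.3) and put $F(z)=m^{-1}\sum_ig_i(z_i)$, the sum running over these equations. Under $N(0,R)$, the function $F$ has mean zero and variance proxy $\Lambda/m$. Weak convergence is uniform over functions with a common bound and Lipschitz constant. Therefore

$$\delta^2/2\le\sqrt{2\Lambda\log N/m}+o(1),$$

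which gives the claim. ∎

## S.6 Proof of Theorem 2

### Part (a)

*Step 1: the model.* Put

$$m=\min(\lfloor d/2\rfloor,\lfloor c_1\Lambda H\rfloor),\qquad n=d-m-2,\qquad s'=\min(s,\lfloor d/30\rfloor),$$

with $c_1$ chosen below. For large $d_0$ we have $m>\Lambda$, $n\ge d/3$ and $s'\log(ed/s')\ge H/31$.

Index $\mathbb R^{n+1}$ by $0,\dots,n$. Let $\lambda=(1,\theta,\dots,\theta)'$, $\gamma=(0,1,\dots,1)'$ and $V=I+\lambda\lambda'$. Define

$$q_t=\lambda f_{t-1}+e_t,\qquad b_{ti}=T^{-1/4}\gamma'V^{-1}q_{t-1}+u_{ti}\quad(i\le m),\qquad y_t=(f_t/T,\ q_t'/T,\ b_t')'.$$

Here $f_t\sim N(0,1)$ and $e_t\sim N(0,I)$. The vector $(u_{t1},\dots,u_{tm})$ is Gaussian with unit variances and common correlation $(\Lambda-1)/(m-1)$. These three sequences are independent of one another and i.i.d. over time.

This is a VAR(1) whose error correlation matrix has largest eigenvalue $\Lambda$. The vector $x_t$ depends only on the innovations at $t-1$, $t-2$ and $t-3$. Hence both assumptions hold with $K=8$ and $\rho=1/2$.

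In Steps 2–5, suppose $s'\ge s_0$ for a large constant $s_0(\nu)\ge16$, and take $1/(4\sqrt{s'})\le\theta\le1/(2\sqrt{s'})$.

*Step 2: the noiseless path.* Run boosting with Gram matrix $V$ and the single moment vector $\gamma$. Let $\beta$ be the current coefficient vector, and put $\tau=\lambda'\beta$ and $x=\beta_0+\tau$. The gradient $g=\gamma-V\beta$ satisfies

$$g_0=-x,\qquad g_j=1-\theta\tau-\beta_j\quad(j\ge1),\qquad\text{and}\qquad2\tau=x+\theta\sum_{j\ge1}\beta_j.$$

Call an index $j\ge1$ *fresh* if it has not been selected. We claim that, until $s'$ such indices have been selected, no index $j\ge1$ is selected twice, $0\le x\le2$, and every selected $j\ge1$ has $\beta_j\in[\nu/2,\nu]$.

Assume this holds at the current step. Then $0\le\theta\tau\le\theta+\theta^2s'/2\le1/4$. So the fresh indices have a common gradient in $[3/4,1]$, and each selected $j\ge1$ has a gradient of strictly smaller absolute value. A step on index $0$ replaces $x$ by $(1-\nu)x$. A fresh step requires $x^2/2\le1$. It sets

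$$\beta_j=\nu(1-\theta\tau)/(1+\theta^2)\in[\nu/2,\nu]$$

and increases $x$ by $\theta\beta_j$. This proves the claim by induction.

Runs of steps on index $0$ are finite, since $x$ decreases geometrically during them. Runs of fresh steps have length at most $4/(\nu\theta)\le16\sqrt{s'}/\nu$. For large $s_0$ there is thus a step $k$ on index $0$ at which the number $n_1$ of other selected indices lies in $[s'/2,s'-1]$.

We may choose $\theta$ so that index $0$ never ties with a fresh index up to step $k$. Indeed, for each finite pattern of steps, the tie equation $x^2(1+\theta^2)=2(1-\theta\tau)^2$ is rational in $\theta$ and fails at $\theta=0$. Only countably many values are excluded.

*Step 3: the sample path.* Let $U_i=T^{-1/2}\sum_tq_{t-1}u_{ti}$ and $\bar U=m^{-1}\sum_iU_i$. Rescaling a regressor changes neither the selection nor the statistics (2), so we use the unscaled regressors.

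The equations for $f_t/T$ and $q_t/T$ contribute $O_p(T^{-2})$ to each selection criterion. The regressors $f_{t-1}$ and $b_{t-1}$ are independent of $q_{t-1}$ and of the errors at time $t$. As long as only coordinates of $q$ have been selected, their criteria are therefore $O_p(T^{-1})$.

Along any fixed sequence of coordinates of $q$, with matrix $G=G_l(V)$ and noiseless gradient $g$, the criterion of coordinate $j$ is

$$\frac{m}{\sqrt T\,V_{jj}}\Big\{g_j^2+2T^{-1/4}g_j[(I-VG)\bar U]_j+O_p(T^{-1/2})\Big\}.$$

For fresh $j$, the term $[VG\bar U]_j=\theta\lambda'G\bar U$ does not depend on $j$. So, with probability tending to one, the algorithm follows the noiseless pattern and takes the fresh indices in decreasing order of $\bar U_j$. On this event we report the row of coordinate $0$ at step $k$. Otherwise we report the first step.

*Step 4: the weights.* Let $v$ be row $0$ of $G_k(V)$. By Lemma 1(i), $v$ results from running the reversed sequence with moment vector $(1,0,\dots,0)'$. In that run put $\tau=\lambda'v$, so that the gradient at index $0$ is $1-v_0-\tau$.

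The first step gives $v_0=\tau=\nu/2$. Each later step on $0$ does not decrease $v_0$ or $\tau$, and it keeps that gradient nonnegative. A step on $j\ge1$ sets $v_j=-\nu\theta\tau/(1+\theta^2)$ and multiplies $\tau$ by $1-\nu\theta^2/(1+\theta^2)$. Thus $3\nu/8\le\tau\le1-v_0$ throughout. For the selected $j\ge1$ we obtain

$$\nu^2\theta/4\le-v_j\le\theta,\qquad\text{and hence}\qquad v'Vv=\|v\|^2+\tau^2\le2. \tag{S.6}$$

*Step 5: the limit.* In the limit, $\bar U=\sqrt{\Lambda/m}\,(\xi+\lambda\xi_*)$, where $\xi_0,\dots,\xi_n,\xi_*$ are independent standard normals. Each $U_i-\bar U$ is, in the limit, Gaussian, independent of $\bar U$, and has covariance $(1-\Lambda/m)V$. For each of the $m$ equations for $b_t$, therefore,

$$Z_i\Rightarrow\sqrt{\Lambda/m}\,A+\sqrt{1-\Lambda/m}\,\zeta,\qquad A=\frac{v'(\xi+\lambda\xi_*)}{\sqrt{v'Vv}}, \tag{S.7}$$

with $\zeta$ independent of $A$.

Define $z$ by $\bar\Phi(z)=2n_1/n\le1/5$. Then $z\ge c\sqrt{\log(ed/s')}$. By Chebyshev's inequality, the $n_1$ largest of $\xi_1,\dots,\xi_n$ all exceed $z$ with probability at least $1-2/n_1$. On this event, (S.6) gives

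$$-v'(\xi+\lambda\xi_*)\ge\nu^2\theta n_1z/4-|\xi_0|-|\xi_*|.$$

Since $\theta n_1\ge\sqrt{s'}/8$, for large $s_0$ there is $c_2(\nu)>0$ with $P(|A|\ge c_2\sqrt H)\ge0.9$.

*Step 6: conclusion.* If $s'<s_0$, take $\theta=0$ and report the first step. The expansion in Step 3 gives (S.7) with $A=\max_{j\ge1}\xi_j$. Here $H\le31s_0\log(ed)$, so the same probability bound holds after decreasing $c_2$ and increasing $d_0$.

In both cases choose $c_1=c_2^2/16$. Then $\sqrt{\Lambda/m}\,|A|\ge4$ with probability at least $0.9$, so $\liminf P(|Z_i|>2)\ge0.85$. Since $P(|\zeta|>2)<0.05$, we have $\liminf\Delta(Z_i)\ge0.4$ for all $m$ equations.

### Part (b)

Let $y_{ti}=u_{ti}=\omega_t\xi_{ti}$. The $\xi_{ti}$ are standard normal, each $\omega_t$ equals $0$ or $\sqrt2$ with equal probability, and all are independent. Both assumptions hold with $K^2=2$, and $\Omega=I$.

Condition on $(\omega_t)$ and put $V(w)=\sum_tw_t^2\omega_t^2$. The columns of $\mathbf u$ are now i.i.d. Gaussian vectors, and $T/d\to0$. Two statements therefore hold uniformly over unit vectors $w\in\mathbb R^T$:

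- $\|\mathbf u'w\|^2/d=V(w)+o_p(1)$, by Hanson–Wright and a net;
- the empirical distribution function of the entries of $\mathbf u'w$ is within $o_p(1)$ of that of $N(0,V(w))$, by the Vapnik–Chervonenkis theorem for half-spaces.

Let $w_j$ be the normalized $j$th regressor. The $V(w_j)/2$ are conditionally independent beta variables whose two parameters are $T/8+o_p(T)$. By Stirling's formula, for fixed $b\in(0,1)$,

$$P\{V(w_j)>1+b\mid\omega\}=(1-b^2)^{T/8}e^{o_p(T)}.$$

Choose $b$ with $(1-b^2)^{1/8}>e^{-a}$. Then $\max_jV(w_j)>1+b$ with probability tending to one. The first step maximizes $\|\mathbf u'w_j\|^2$, so the selected regressor has $V(w_j)\ge1+b-o_p(1)$. The empirical distribution of its statistics stays away from $\Phi$. ∎

## S.7 Proof of Theorem 3

*Step 1: variances.* By Assumption 2 and the eigenvalue bound, $x_t=\sum_{l\ge1}\Psi_le_{t-l}$, with $e_t$ i.i.d. $N(0,I)$ and $\|\Psi_l\|\le C\rho^l$. Recall that $y_t$ is a subvector of $x_{t+1}$. Thus the autocovariance matrices at lag $l$ have norm at most $C\rho^{|l|}$, and $\operatorname{vec}(\mathbf X,\mathbf Y)$ is Gaussian with a covariance matrix of bounded norm.

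Let $\mathcal U$ be the set of $s$-sparse unit vectors. Define

$$\omega_i^2(v)=\sum_l\operatorname{Cov}(v'x_0,v'x_l)\operatorname{Cov}(y_{0i},y_{li}),\qquad Q_i(v)=\sqrt T\,v'(\hat\Gamma-\Gamma)_{\cdot i}.$$

We claim that $c\|v\|\le\omega_i(v)\le C\|v\|$. The upper bound is immediate. For the lower bound, the autocovariance sequences with $\gamma_0\ge1/K$ and $|\gamma_l|\le C\rho^{|l|}$ form a compact subset of $\ell^1$. Their spectral densities are nonnegative, real analytic and not identically zero. By Parseval's identity, the inner product of any two such sequences is positive. Compactness bounds it away from zero. In particular, $\omega_i$ is a norm and is Lipschitz, uniformly in $i$.

Hanson–Wright and a net give

$$\sup_{v\in\mathcal U}|v'(\hat\Sigma-\Sigma)v|=O_p(\sqrt{H/T}).$$

They also show that all $\hat\gamma_l(\mathbf Xv)$ and $\hat\gamma_l(\mathbf Y_{\cdot i})$, for $v\in\mathcal U$ and $|l|\le n_T$, are within $O_p(\epsilon_T)$ of their means, where $\epsilon_T^2=(H+\log n_T)/T$. Consequently,

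$$\max_i|\hat\omega_i^2/\omega_i^2(\hat v)-1|=O_p(\epsilon_T+n_T\epsilon_T^2+\rho^{n_T}+T^{-1})=o_p(1).$$

*Step 2: decomposition.* Let $v^*$ be row $\hat r$ of $G_{\hat k}(\Sigma)$. The reported row of $\hat\phi^{(\hat k)}-\phi^{*(\hat k)}$ equals $\hat v'(\hat\Gamma-\Gamma)+(\hat v-v^*)'\Gamma$. Hence, uniformly in $i$,

$$W_i=(1+o_p(1))\{Q_i(\hat v)/\omega_i(\hat v)+\beta_i\},\qquad\beta_i=\sqrt T(\hat v-v^*)'\Gamma_{\cdot i}/\omega_i(\hat v).$$

Lemma 1 and $\|\Gamma\|\le C$ give

$$\|\beta\|^2=O_p(\min(k_TH,T)). \tag{S.8}$$

*Step 3: a fixed direction.* For $v\in\mathcal U$, the variable $Q_i(v)$ is a centered Gaussian quadratic form with bounded variance and eigenvalues $O(T^{-1/2})$. By Lindeberg's theorem, its bounded Lipschitz distance from the centered normal law with the same variance tends to zero, uniformly in $(v,i)$. Isserlis' formula gives

$$|\operatorname{Var}Q_i(v)-\omega_i^2(v)|\le C/T+\chi_i,\qquad\chi_i=\sum_l|\operatorname{Cov}(v'x_0,y_{li})\operatorname{Cov}(v'x_l,y_{0i})|.$$

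By Cauchy–Schwarz, $\sum_i\chi_i\le C$.

*Step 4: all directions.* Suppose that, along a subsequence, there is a set $I$ of $m=\lceil A\min(k_TH,T)\rceil$ exceptional equations, where $A\ge1$. Note that $m\ge AH$ for large $T$. Take $g_i$ from (S.3) for $W_i$, and put

$$F(v)=m^{-1}\sum_{i\in I}g_i\{Q_i(v)/\omega_i(v)\}.$$

Step 3 gives $\sup_{\mathcal U}EF(v)\le C/A+o(1)$.

Let $\mathbf Y_I$ consist of the columns in $I$. By nets, the event

$$\mathcal C=\Big\{\sup_{\mathcal U}\|\mathbf Xv\|\le C\sqrt T,\ \ \|\mathbf Y_I\|\le C(\sqrt T+\sqrt m)\Big\}$$

has probability tending to one. On $\mathcal C$, each $F(v)$ is a Lipschitz function of $\operatorname{vec}(\mathbf X,\mathbf Y)$ with constant $C(m^{-1/2}+T^{-1/2})$. Extend it off $\mathcal C$ with the same constant and with values in $[-1,1]$. Gaussian concentration bounds the expected maximum of $F$ over an $\epsilon$-net of $\mathcal U$ by

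$$C_\epsilon A^{-1/2}+C/A+o(1).$$

Next, $\sup_{\mathcal U}\|(Q_i(v))_{i\in I}\|\le C\sqrt m$ with probability at least $1-Ce^{-A}-o(1)$. For $m\le T$ this follows from Hanson–Wright and nets over $\mathcal U$ and the unit sphere of $\mathbb R^m$. For $m>T$ it holds on $\mathcal C$. On this event, moving $v$ to a nearest net point with the same support changes $F(v)$ by at most $C\epsilon$.

The same bound and (S.8) show that the factor $1+o_p(1)$ in Step 2 changes the average of the $g_i(W_i)$ by $o_p(1)$. Therefore

$$\delta^2/2\le C\epsilon+C_\epsilon A^{-1/2}+C/A+E\min(2,\|\beta\|/\sqrt m)+o(1).$$

Choose $\epsilon$ small and then $A$ large. By (S.8), this is a contradiction. ∎

## S.8 A multiplicative Lindeberg bound

**Lemma 3.** Let Assumption 1 hold. Let $a_t$ be predictable, with $|a_t|\le\ell$ and $\tau_t=\sum_{j\le t}a_j^2\le1$, and put $M_t=\sum_{j\le t}a_j\varepsilon_j$. Let $g_i:\mathbb R\to(0,1]$ be smooth, with $|g_i^{(n)}|\le B^ng_i$ for $n=1,2,3$. For $n_0>0$ define

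$$f_i(\tau,x)=Eg_i(x+\sqrt{1-\tau}\,\zeta),\qquad N_t=n_0+\sum_{i\in I}f_i(\tau_t,M_{ti}).$$

There are $c,C>0$, depending only on $K$, such that every integer $\lambda\ge2$ with $\lambda(B\ell\sqrt{\Lambda/n_0}+B^2\ell^2)\le c$ satisfies

$$E(N_T/N_0)^\lambda\le\exp\{C(\lambda B^3\ell+\lambda^2B^2\Lambda/n_0+\lambda^2B^4\ell^2)\}.$$

*Proof.* Condition on $\mathcal F_{t-1}$. Put $b=B|a_t|\le1$ and $F_i(x)=f_i(\tau_t,M_{t-1,i}+a_tx)$. Then $|F_i^{(n)}|\le b^nF_i$ for $n\le3$, and so

$$e^{-b|x|}F_i(0)\le F_i(x)\le e^{b|x|}F_i(0).$$

Also $f_i(\tau_{t-1},M_{t-1,i})=EF_i(\zeta)\ge e^{-1}F_i(0)$. The weights $\pi_i=F_i(0)/N_{t-1}$ therefore satisfy $\sum\pi_i\le e$ and $\sum\pi_i^2\le e/n_0$.

Consider the relative increment

$$D=\frac{N_t}{N_{t-1}}-1=\frac1{N_{t-1}}\sum_{i\in I}\{F_i(\varepsilon_{ti})-EF_i(\zeta)\}.$$

The variables $\varepsilon_{ti}$ and $\zeta$ have the same first two moments. The remainder in the second-order Taylor expansion of $F_i$ is at most $F_i(0)b^3|x|^3e^{b|x|}$. Hence $|ED|\le Cb^3$.

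For higher moments, expand only to first order. The linear part of $D$ is $\theta'\varepsilon_t$ with $|\theta_i|\le b\pi_i$, so its $L^n$ norm is at most $Cb\sqrt{n\Lambda/n_0}$. The remainder for equation $i$ is bounded by $\pi_ib^2x^2e^{b|x|}$. For $2\le n\le\lambda$ we have $nb^2\le1$, and thus

$$\|\varepsilon_{ti}^2e^{b|\varepsilon_{ti}|}\|_n\le\|\varepsilon_{ti}\|_{4n}^2\,\|e^{b|\varepsilon_{ti}|}\|_{2n}\le Cn.$$

The same bound holds for $\zeta$. By Minkowski's inequality, $\|D\|_n\le Cny$, where $y=b\sqrt{\Lambda/n_0}+b^2$.

Now use $\binom\lambda n\le(e\lambda/n)^n$ and $\lambda y\le c$:

$$E(1+D)^\lambda\le1+C\lambda b^3+\sum_{n\ge2}(C\lambda y)^n\le\exp\{C\lambda b^3+C\lambda^2y^2\}.$$

The exponent is at most $Ca_t^2(\lambda B^3\ell+\lambda^2B^2\Lambda/n_0+\lambda^2B^4\ell^2)$. Dividing $N_t^\lambda$ by the product of these predictable exponential bounds gives a supermartingale. Since $\sum a_t^2\le1$, the lemma follows. ∎

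## S.9 Proof of Theorem 4

It suffices to take $\delta\le1/10$ and prove (5) with $1+C\delta$ in place of $1+\delta$, since $\delta$ can then be rescaled. Put

$$m=|I|,\quad\mu=\sum_{i\in I}\bar\Phi(z_i),\quad\omega=\frac\delta L,\quad B=\frac L{\delta^2},\quad\ell=\frac\eta{\sqrt h},\quad\epsilon=\frac{s^2}{4d^2}.$$

If $d\le CsL^2/\delta^6$, the claim is trivial. Otherwise $\epsilon\le\eta$, provided the final constant $C$ is large enough.

*Step 1: predictable approximations.* For each set of $s$ variables, work in the norm $(Tv'\Sigma v)^{1/2}$ and take an $\epsilon/\sqrt\kappa$-net of the ball of radius $\sqrt\kappa$. The union $\mathcal V$ of these nets is nonrandom, and

$$|\mathcal V|\le\binom ds(3\kappa/\epsilon)^{ps}\le e^{4h}.$$

On $\mathcal E$, each $w\in\mathcal W$ has a partner $v\in\mathcal V$, supported on the same set of variables, with $\|w-\mathbf Xv\|\le\epsilon$.

Let $\operatorname{clip}$ truncate each entry of a vector to $[-\ell,\ell]$. For each $v\in\mathcal V$ define the predictable sequences

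$$a=\{\operatorname{clip}(\mathbf Xv)/(1+\epsilon)\}^{[1]},\qquad b=(\mathbf Xv-a)^{[4\eta]}.$$

On $\mathcal E$, all but the $\lceil h\rceil$ largest entries of $w$ are at most $\ell$ in absolute value, so $\|w-\operatorname{clip}(w)\|\le\eta$. Clipping is a contraction. If $v$ is a partner of $w$, neither sequence is therefore stopped, and

$$\|w-a\|\le3\eta,\qquad w=a+b+(w-\mathbf Xv). \tag{S.9}$$

*Step 2: the net error.* Apply (S.1) and Talagrand's inequality, with $\Theta$ the unit ball. For each $v\in\mathcal V$, except with probability $e^{-7h}$,

$$\|\boldsymbol\varepsilon'(\mathbf Xv)^{[2]}\|\le C\sqrt{\Lambda(d+h)}.$$

When $\mathcal E$ and all these events hold, $S=\sup_{\mathcal W}\|\boldsymbol\varepsilon'w\|$ satisfies $S\le C\sqrt{\Lambda(d+h)}+\epsilon S$. Since $\epsilon^2d\le h$, we obtain

$$\|\boldsymbol\varepsilon'(w-\mathbf Xv)\|^2\le\epsilon^2S^2\le C\Lambda h.$$

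So at most $C\Lambda h/\omega^2$ entries of $\boldsymbol\varepsilon'(w-\mathbf Xv)$ exceed $\omega/4$ in absolute value.

*Step 3: the clipping error.* Let $n=\lceil\delta\mu+\Lambda h\rceil$, and suppose first that $n\le m$. Take $\Theta$ to be the vectors supported in $I$ with exactly $n$ nonzero entries, each equal to $\pm1$. For $g\sim N(0,R)$, Jensen's inequality and $Ee^{g_i^2/4}=\sqrt2$ give

$$E\sup_\Theta\theta'g\le2n\sqrt{\log(em/n)}.$$

Apply (S.1) and Talagrand's inequality. Except with probability $e^{-7h}$, the $n$th largest of the values $|b'\boldsymbol\varepsilon_{\cdot i}|$, $i\in I$, is at most

$$C\eta\big\{\sqrt{\log(em/n)}+\sqrt{\Lambda h/n}\big\}\le C\eta L/\delta\le\omega/4.$$

Here we used $n\ge\delta m\bar\Phi(L)$. Thus at most $\delta\mu+\Lambda h$ of these values exceed $\omega/4$. This conclusion is trivial if $n>m$.

*Step 4: the main term.* Let $\psi(x)=1/(1+e^{-x})$, whose first three derivatives are bounded in absolute value by $\psi$. Apply Lemma 3 to $a$ with

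$$g_i(x)=\psi\{B(\varsigma_ix-z_i+\omega)\},\qquad\lambda=\lceil7h/\delta\rceil,\qquad n_0=C_1\Lambda hB^2/\delta^2.$$

For $C_1$ large and the constant in $\eta$ small, its hypothesis holds, because

$$\lambda(B\ell\sqrt{\Lambda/n_0}+B^2\ell^2)\le8\eta/\sqrt{C_1}+8B^2\eta^2/\delta.$$

The exponent in its conclusion is at most

$$C\lambda(B^3\eta+\delta/C_1+B^4\eta^2/\delta)\le\lambda\delta.$$

By Markov's inequality, $N_T\le e^{2\delta}N_0$ except with probability $e^{-\lambda\delta}\le e^{-7h}$.

To bound $N_0$, let $\xi$ have distribution function $\psi$. By (S.2),

$$Eg_i(\zeta)=E\bar\Phi(z_i-\omega+\xi/B)\le\bar\Phi(z_i)\,e^{2\delta}Ee^{2\delta^2|\xi|}\le(1+C\delta)\bar\Phi(z_i).$$

Hence $N_0\le n_0+(1+C\delta)\mu$.

*Step 5: counting.* The events in Steps 2–4 hold for all $v\in\mathcal V$, except with probability $3e^{-3h}\le e^{-h}$. Work on these events and on $\mathcal E$, and fix $w\in\mathcal W$ with partner $v$.

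Suppose $\varsigma_iw'\boldsymbol\varepsilon_{\cdot i}\ge z_i$ and $i$ is not one of the indices counted in Steps 2 and 3. By (S.9), $\varsigma_iM_{Ti}\ge z_i-\omega/2$. Thus

$$g_i(M_{Ti})\ge\psi(1/(2\delta))\ge1-2\delta.$$

Also by (S.9), $1-\tau_T\le6\eta$, so $B\sqrt{1-\tau_T}\le\delta$. It follows that $f_i(\tau_T,M_{Ti})\ge e^{-\delta}(1-2\delta)$. The number of such $i$ is therefore at most $e^\delta N_T/(1-2\delta)$.

Adding the indices from Steps 2 and 3, the left side of (5) is at most

$$\frac{e^{3\delta}}{1-2\delta}\{n_0+(1+C\delta)\mu\}+\delta\mu+\Lambda h+\frac{C\Lambda h}{\omega^2}\le(1+C\delta)\mu+\frac{C\Lambda hL^2}{\delta^6}.\qquad∎$$

## S.10 Proof of Corollary 2

Fix $\delta\in(0,1)$. Put $L=\sqrt{2\log(d/q)}$ and $h=CH$, with $C$ large enough for Theorem 4. The condition $H\log^4d=o(T)$ implies

$$L^6(h/T)\log(eT/h)\to0,\qquad L^2\sqrt{h/T}\to0.$$

So Lemma 2 supplies the event required by Theorem 4. Apply (5) to all equations, for both signs, at every multiple of $\delta/L$ in $[-1,L]$. Since $h\ge\log d$, the total failure probability is $O(L^2e^{-h}/\delta)=o(1)$.

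Consider an admissible step with $n\ge m_T|\mathcal R_k|$ rejections. Define $z$ by

$$2\bar\Phi(z)=\frac{qn}{d|\mathcal R_k|},$$

so that $0\le z\le L$. Every rejected coefficient satisfies $|\hat\phi_{ri}^{(k)}|\ge z\hat\sigma_i^{(k)}\|a_r^{(k)}\|$. If the rejection is false, then also $|\hat\phi_{ri}^{(k)}-\bar\phi_{ri}^{(k)}|\ge|\hat\phi_{ri}^{(k)}|$. By Lemma 2(ii), for large $T$ a false rejection therefore has $|Z_{ri}^{(k)}|\ge z-\delta/L$.

Round this threshold down to the grid. By (5) and (S.2), each row contains at most

$$(1+\delta)e^{4\delta}\,2d\bar\Phi(z)+C_\delta\Lambda H\log d$$

false rejections. Sum over the rows and divide by $n$. Simultaneously for all admissible steps,

$$\mathrm{FDP}_k\le(1+\delta)e^{4\delta}q+C_\delta\Lambda H\log d/m_T.$$

The last term tends to zero, and $\delta$ is arbitrary. The bound on the expectation follows because $\mathrm{FDP}_k\le1$. ∎
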